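\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{booktabs}

\def\Var{{\mathrm{Var}}}
\def\Cov{{\mathrm{Cov}}}
\def\E{{\mathbb{E}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{restated}{Theorem 1}

\title{A Short Proof of the Covariance Propagation Formula\\ for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Propagating uncertainty through a neural network without sampling requires the covariance of Gaussian variables after a nonlinear activation. Wright, Nakahira, and Moura express this covariance as a power series in the input correlation, with coefficients given by derivatives of the activation mean. Their derivation uses Fourier transforms, and the standard alternative uses Hermite polynomials. This paper presents a short proof that uses neither. The formula follows from one identity between exponentials, and no sum or derivative is moved through an integral. The proof covers every activation with finite output variance and every correlation in $[-1,1]$ in a single argument.
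\end{abstract}

\section{INTRODUCTION}

This paper gives a short, self-contained proof of the covariance theorem of \citet{wright2024}. Moment propagation carries a mean vector and a covariance matrix from one layer of a network to the next. The affine part of a layer needs only linear algebra. The covariance theorem handles the nonlinear part, by reducing the covariance of two activations to the derivatives of their separate means.

The algebra behind the theorem is the Taylor series of an exponential. Most of the work in a proof goes into reaching activations that are discontinuous or unbounded, such as the Heaviside function and the rectified linear unit (ReLU), and into reaching correlation $1$, which gives the variance. The usual proofs start from a concrete description of the coefficients, as Fourier integrals or Hermite coefficients, and must then show that the series converges to the right value.

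We reverse this order. We first prove the series with unspecified coefficients, for which convergence is automatic. A special case of the series then says that these coefficients are the Taylor coefficients of the activation mean, suitably scaled. Section~\ref{sec:moment} states the theorem and outlines the argument, and Section~\ref{sec:comparison} compares it with existing proofs (see Table~\ref{tab:comparison}). The complete proof is in Appendix~\ref{sec:proof}.

\section{RELATED WORK}\label{sec:related}

We review earlier derivations of the formula, and then the sources of the ideas that we use.

\subsection{Covariance Propagation}

\citet{wright2024} write the activation moments as convolutions, take Fourier transforms, expand the cross term of the bivariate Gaussian transform, and invert term by term. Our proof keeps their expansion of the cross term. \citet{wu2026} rederive the theorem from a Hermite-based diagram formula for cumulants. \citet{thompson2026} and \citet{kuang2026} give closed forms, in place of series, for particular activations.

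Written with Hermite coefficients, the series is much older than these applications: it is the integrated form of the formula of \citet{mehler1866}. The simplest complete earlier proof that we know expands both activations in Hermite polynomials and uses their orthogonality under correlated inputs (\citealp[Proposition~2.2.1]{nourdin2012}; \citealp[Proposition~11.31]{odonnell2014}). The individual terms can also be obtained from the theorem of \citet{price1958}, which leaves the convergence of the series to a separate argument.

\subsection{Exponential Vectors}

The ingredients of our proof are classical. Its isometry is the one-dimensional case of the identification of Gaussian $L^2$ space with Fock space \citep{segal1956,bargmann1961,janson1997}. Defining such maps by matching the inner products of exponential vectors is a standard device \citep{guichardet1972,parthasarathy1992}, as is checking Mehler's formula on exponentials (see, e.g., \citealp[Proposition~2.4.5]{berglund2026}). The activation mean, as a function of the input mean, is a Segal--Bargmann transform. The shift identity that we apply to it is the simplest case of the formula of \citet{cameron1944}, and the resulting description of the coefficients is a version of the formula of \citet{stroock1987}.

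Closest in method is the proof by \citet[Theorem~1.1]{last2011} of a Poisson analogue of the case of correlation $1$. They define the coefficients explicitly, verify their identity on exponentials, and extend it by density. Our contribution is the arrangement of these known ideas into a direct proof of the covariance theorem, in which the series identifies its own coefficients. We claim neither the formula nor the isometry as new.

\section{MOMENT PROPAGATION}\label{sec:moment}

This section fixes the hypotheses and states the result. We follow the notation of \citet{wright2024}, with vectors and matrices in boldface and $\phi$ for the standard normal density.

\subsection{Problem Formulation}

The input to an activation layer is a Gaussian vector $\mathbf{y}\sim\mathcal{N}(\boldsymbol{\mu},\mathbf{\Sigma})$ in $\mathbb{R}^n$. Its elements have means $\mu_i$, standard deviations $\sigma_i>0$, and correlations $\rho_{ij}\in[-1,1]$. The matrix $\mathbf{\Sigma}$ may be singular. The output has elements $z_i=g(y_i)$ for a measurable $g:\mathbb{R}\to\mathbb{R}$. We regard the activation mean
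\begin{equation*}
\E[z_i]=\int_{-\infty}^{\infty} g(\mu_i+\sigma_i x)\,\phi(x)\,dx
\end{equation*}
as a function of $\mu_i$, with $\sigma_i$ held fixed.

The goal is to compute the covariance matrix of $\mathbf{z}$. We assume only that this matrix exists, that is, $\E[z_i^2]<\infty$ for each $i$. This condition is implicit in the original statement, and Appendix~\ref{sec:counterexample} shows that it cannot be dropped even for off-diagonal entries. It holds for the Heaviside, ReLU, GELU, and sigmoid activations, since they grow at most linearly.

\subsection{Activation Covariance}

\begin{theorem}[\citealp{wright2024}]\label{thm:cov}
Let $\mathbf{y}$ be a Gaussian vector with means $\mu_i$, standard deviations $\sigma_i>0$, and correlations $\rho_{ij}$. Let $z_i=g(y_i)$ have finite variance for each $i$. Then $\E[z_i]$ is infinitely differentiable in $\mu_i$, and for all $i,j$,
\begin{equation*}
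\Cov(z_i,z_j)=\sum_{k=1}^{\infty}\frac{\rho_{ij}^k}{k!}
\left(\sigma_i^k\,\frac{\partial^k\E[z_i]}{\partial\mu_i^k}\right)
\left(\sigma_j^k\,\frac{\partial^k\E[z_j]}{\partial\mu_j^k}\right),
\end{equation*}
where the series converges absolutely.
\end{theorem}

Taking $i=j$ gives the variance.

\begin{corollary}[\citealp{wright2024}]\label{cor:var}
If $y\sim\mathcal{N}(\mu,\sigma^2)$ with $\sigma>0$, and $z=g(y)$ has finite variance, then
\begin{equation*}
\Var(z)=\sum_{k=1}^{\infty}\frac{1}{k!}\left(\sigma^k\,\frac{\partial^k\E[z]}{\partial\mu^k}\right)^2 .
\end{equation*}
\end{corollary}

The proof, given in full in Appendix~\ref{sec:proof}, starts from the Gaussian moment generating function. For jointly Gaussian standard normals $x,x'$ with correlation $\rho$,
\begin{equation*}
\E\left[e^{sx-s^2/2}\,e^{tx'-t^2/2}\right]=e^{\rho st}=\sum_{k=0}^{\infty}\rho^k\,\frac{s^k}{\sqrt{k!}}\,\frac{t^k}{\sqrt{k!}} .
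\end{equation*}
We use this identity three times. At $\rho=1$, it says that the functions $e^{sx-s^2/2}$ and the sequences $(s^k/\sqrt{k!})_k$ have the same inner products, so it assigns a sequence to every square-integrable function. At general $\rho$, it extends by continuity to a series for any two such functions. At $\rho=1$ again, with one function left as an exponential, it is the Taylor series of the activation mean.

\section{COMPARISON OF PROOFS}\label{sec:comparison}

Table~\ref{tab:comparison} lists the steps in each proof, counting those that are usually cited rather than written out.

\begin{table}[ht]
\centering
\caption{Steps used in the Fourier derivation of \citet{wright2024}, the standard Hermite proof, and the proposed proof.}
\label{tab:comparison}
\medskip
\begin{tabular}{lccc}\toprule
Step & Fourier & Hermite & Proposed\\ \midrule
Gaussian integral of an exponential & \checkmark & \checkmark & \checkmark\\
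Density of exponentials, or Fourier inversion & \checkmark & \checkmark & \checkmark\\
Extension by continuity in $L^2$ & & \checkmark & \checkmark\\
Distributional Fourier transform of the activation & \checkmark & & \\
Correlated orthogonality of a polynomial family & & \checkmark & \\
Completeness of that family & & \checkmark & \\
Moving a sum or derivative through an integral & \checkmark & \checkmark & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Fourier Derivation}

The Fourier transforms of the Heaviside, ReLU, and GELU functions exist only as distributions, so termwise inversion needs a justification that the original derivation leaves out. That derivation also starts from the bivariate density, which exists only for $|\rho|<1$, while Corollary~\ref{cor:var} is the case $\rho=1$. Our proof uses neither the transform of $g$ nor the bivariate density.

\subsection{The Hermite Proof}

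The Hermite proof has the same scope as ours, and it is brief once three facts are granted:
\begin{enumerate}
\item the relation $\E[\mathrm{He}_j(x)\mathrm{He}_k(x')]=k!\,\rho^k\,\delta_{jk}$;
\item the completeness of the polynomials $\mathrm{He}_k$ in Gaussian $L^2$ space;
\item the equality of the Hermite coefficients with the scaled derivatives of the activation mean.
\end{enumerate}
An economical way to prove them is to expand $e^{sx-s^2/2}$ in powers of $s$ and dominate the partial sums. Termwise integration then gives the first fact from the moment generating function, the second from the density of exponentials, and the third from the shift identity. All three are thus translations of facts about exponentials. We use those facts directly, which removes the polynomials, the domination estimate, and the three translations. The only step added is the observation that two families with equal inner products are related by an isometry.

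\subsection{Verification on Exponentials}

One can also avoid Hermite polynomials by adapting the scheme of \citet{last2011}. Because that scheme defines the coefficients in advance, it must show that they exist and are continuous in $L^2$ before it can pass to the limit. This is the role of their Lemma~2.3. In the Gaussian setting the corresponding step is to differentiate under the integral to every order and bound the results. Our proof has no such step: the existence and the values of the derivatives both come from one substitution, Equation~\eqref{eq:mean}.

\section{CONCLUSION}

We proved the covariance theorem of \citet{wright2024} from the Gaussian moment generating function and Weierstrass approximation. Discontinuous activations, unbounded activations, and perfectly correlated inputs need no separate treatment, and the smoothness of the activation mean is a conclusion rather than a hypothesis. The proof never uses the fact that two units share the same $g$, so it also applies to layers with different activations.

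\appendix

\section{COVARIANCE PROPAGATION, PROOF}\label{sec:proof}

Let $L^2$ be the space of complex functions square-integrable against $\phi(x)\,dx$, and $\ell^2$ the space of square-summable complex sequences indexed by $k\ge0$. We use two textbook approximation facts. Continuous functions of compact support are dense in $L^2$, as they are for any Borel probability measure on $\mathbb{R}$. A continuous periodic function is a uniform limit of trigonometric polynomials of the same period (Weierstrass).

\begin{restated}
Let $\mathbf{y}$ be a Gaussian vector with means $\mu_i$, standard deviations $\sigma_i>0$, and correlations $\rho_{ij}$. Let $z_i=g(y_i)$ have finite variance for each $i$. Then $\E[z_i]$ is infinitely differentiable in $\mu_i$, and for all $i,j$,
\begin{equation*}
\Cov(z_i,z_j)=\sum_{k=1}^{\infty}\frac{\rho_{ij}^k}{k!}
\left(\sigma_i^k\,\frac{\partial^k\E[z_i]}{\partial\mu_i^k}\right)
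\left(\sigma_j^k\,\frac{\partial^k\E[z_j]}{\partial\mu_j^k}\right),
\end{equation*}
where the series converges absolutely.
\end{restated}

\begin{proof}
For $s\in\mathbb{C}$, define $e_s\in L^2$ and $v_s\in\ell^2$ by
\begin{equation*}
e_s(x)=e^{sx-s^2/2},\qquad v_s(k)=s^k/\sqrt{k!}\,.
\end{equation*}
The span of the $e_s$ is dense in $L^2$. Indeed, imaginary $s$ give all trigonometric polynomials, so the closed span contains all continuous periodic functions. A continuous $u$ supported in $[-R,R]$ is within $L^2$ distance $\sup|u|\cdot\mathbb{P}(|x|>R)^{1/2}$ of its $2R$-periodic extension, where $x\sim\mathcal{N}(0,1)$, and this tends to $0$ as $R\to\infty$.

Let $x,x'$ be jointly Gaussian standard normals with correlation $\rho\in[-1,1]$. Their moment generating function is $\E[e^{sx+tx'}]=e^{(s^2+2\rho st+t^2)/2}$ for $s,t\in\mathbb{C}$, so
\begin{equation}\label{eq:exp}
\E[e_s(x)\,e_t(x')]=e^{\rho st}=\sum_{k=0}^{\infty}\rho^k\,v_s(k)\,v_t(k).
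\end{equation}

\emph{Step 1: the isometry.} Take $\rho=1$, so that $x'=x$, and replace $t$ by $\bar t$. Equation~\eqref{eq:exp} becomes $\langle e_s,e_t\rangle=\langle v_s,v_t\rangle$. Every finite linear combination of the $e_s$ therefore has the same norm as the corresponding combination of the $v_s$. Hence $e_s\mapsto v_s$ gives a well-defined linear isometry on the span. By density it extends to a linear isometry $f\mapsto\hat f$ from $L^2$ into $\ell^2$.

\emph{Step 2: the series.} For all $f,h\in L^2$ and $\rho\in[-1,1]$,
\begin{equation}\label{eq:series}
\E[f(x)\,h(x')]=\sum_{k=0}^{\infty}\rho^k\,\hat f(k)\,\hat h(k).
\end{equation}
Indeed, by the Cauchy--Schwarz inequality each side converges absolutely and has modulus at most $\|f\|\,\|h\|$. The two sides are thus continuous bilinear forms, and by Equation~\eqref{eq:exp} they agree on a dense subspace.

\emph{Step 3: the coefficients.} For real $s$ we have $\phi(x-s)=e_s(x)\phi(x)$. A change of variable, followed by Equation~\eqref{eq:series} with $\rho=1$ and $h=e_s$, gives
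\begin{equation}\label{eq:mean}
\E[f(x+s)]=\E[f(x)\,e_s(x)]=\sum_{k=0}^{\infty}\hat f(k)\,\frac{s^k}{\sqrt{k!}}\qquad\text{for all }s\in\mathbb{R}.
\end{equation}
Apply this to $f_i(x)=g(\mu_i+\sigma_i x)$, which lies in $L^2$ by hypothesis. The left side is $\E[z_i]$ with $\mu_i$ replaced by $\mu_i+\sigma_i s$. As an everywhere convergent power series it is infinitely differentiable, and reading off its coefficients gives
\begin{equation*}
\hat f_i(k)=\frac{\sigma_i^k}{\sqrt{k!}}\,\frac{\partial^k\E[z_i]}{\partial\mu_i^k}.
\end{equation*}

Finally, use Equation~\eqref{eq:series} with $f=f_i$, $h=f_j$, $x=(y_i-\mu_i)/\sigma_i$, $x'=(y_j-\mu_j)/\sigma_j$, and $\rho=\rho_{ij}$. The left side is $\E[z_iz_j]$ and the term $k=0$ is $\E[z_i]\,\E[z_j]$. Subtracting that term proves the theorem.
\end{proof}

\section{INFINITE VARIANCE, COUNTEREXAMPLE}\label{sec:counterexample}

This appendix is not used in the proof. It shows that smoothness of the activation mean cannot replace finite variance, even when the covariance in question exists.

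Let $g(y)=e^{y^2/3}$ for $y>0$ and $g(y)=0$ otherwise. Let $y_1\sim\mathcal{N}(0,1)$ and $y_2=-y_1$. With $\sigma=1$, the activation mean is
\begin{equation*}
m(\mu)=\phi(\mu)\int_0^\infty e^{\mu y-y^2/6}\,dy,
\end{equation*}
which is finite and smooth on $\mathbb{R}$. Since $z_1z_2=0$, the covariance $\E[z_1z_2]-\E[z_1]\E[z_2]=-m(0)^2$ is finite. Completing the square gives $m(\mu)+m(-\mu)=\sqrt3\,e^{\mu^2}$, so
\begin{equation*}
m^{(2r)}(0)=\frac{\sqrt3}{2}\,\frac{(2r)!}{r!}.
\end{equation*}
The term $k=2r$ of the series in Theorem~\ref{thm:cov} is therefore $\frac34\binom{2r}{r}$. These terms are unbounded, and the series diverges.

\end{document}
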